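# On the distribution of principal components of standardized variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the sample correlation matrix of $n$ Gaussian observations on $p$ variables, with $n/p$ bounded away from zero and infinity. Suppose that, in some unknown units of measurement, the covariance is $\Sigma=I+BB'$, with $r$ factors of bounded strength. We show that the odds $\lambda_k/(p-\lambda_k)$ are, up to a common multiplier, distributed like the eigenvalues of a Wishart matrix $W_p(n,\Sigma)$. The total variation error for the entire spectrum is at most $C(p^{-1}+r\sqrt p\,\epsilon)$, where $\epsilon$ is the largest diagonal entry of the projection onto the loadings.

The bound holds below, at and above the phase transition. For one supercritical factor shared equally by $k$ variables, the error tends to zero if $k/\sqrt p\to\infty$, and to one if $k/\sqrt p\to0$. In the null case, with $n/p$ convergent, $n\ne p$ and $\min(n,p)$ even, we obtain a centering that makes the Tracy–Widom approximation for $\lambda_1$ accurate to $O(p^{-2/3})$ on bounded intervals.

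**Key words and phrases.** Correlation matrix, factor model, logarithmic Sobolev inequality, spiked covariance, total variation, Tracy–Widom distribution.

## 1 Introduction

Variables measured in different units are usually standardized before their principal components are computed. Most of the available distribution theory, however, concerns covariance matrices. It rests on a rotational symmetry that standardization destroys, and results have been carried over to correlation matrices one statistic at a time. This paper carries over the whole spectrum at once, in the presence of unknown factors, by an elementary change of scale on the scree plot.

Let $X=[x_1\cdots x_p]$ be an $n\times p$ matrix, $n,p\ge2$, whose rows are independent draws from the factor model
$$N_p(0,\Psi^{1/2}\Sigma\Psi^{1/2}),\qquad \Sigma=I+BB'. \tag{1.1}$$
The positive diagonal matrix $\Psi$ is arbitrary. The loading matrix $B$ is $p\times r$ of rank $r$, and $r=0$ is the null case. Means are taken to be known; estimating them replaces $n$ by $n-1$.

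**Notation.** Put $w_j=x_j/|x_j|$ and $W=[w_1\cdots w_p]$. The sample correlation matrix $R=W'W$ has $m=\min(n,p)$ nonzero eigenvalues $\lambda_1>\dots>\lambda_m$, with unit eigenvectors $u_k$. An analyst who knew $\Psi$ could instead form
$$S=\Psi^{-1/2}X'X\Psi^{-1/2}\sim W_p(n,\Sigma),$$
which is the spiked model of Johnstone (2000). Write $l_1>\dots>l_m$ and $v_k$ for its nonzero eigenvalues and unit eigenvectors, and $\pi_k=l_k/\operatorname{tr}S$ for the proportions of variance explained.

### 1.1 Bulk spectrum

To first order, standardization has no effect. Jiang (2004) proved the Marčenko–Pastur law for $R$ in the null case. El Karoui (2009) and Heiny (2022) compare correlation and covariance matrices in operator norm; see also Hansen (2026).

Differences appear in the fluctuations, as the central limit theorem of Gao et al. (2017) shows. For example, when $r=0$,
$$E\sum\pi_k^2=\frac{n+p+1}{np+2},\qquad E\sum(\lambda_k/p)^2=\frac{n+p-1}{np}.$$
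The gap, roughly $2/(np)$, is about one standard deviation of either sum. Any comparison of the full joint laws must correct for it.

### 1.2 Largest eigenvalues

Bao et al. (2012) and Pillai and Yin (2012) established the Tracy–Widom limit for $\lambda_1$ in the null case, including non-Gaussian data. Morales-Jimenez et al. (2021) found Gaussian limits for supercritical eigenvalues and eigenvectors of $R$. Zhou and Yin (2026) treat diverging spikes jointly with sums over the remaining eigenvalues. These are weak limit theorems for finitely many statistics.

Johnstone (2000, Section 1.4) took another route. He multiplied the columns $w_j$ by $p$ independent $\chi_n$ variables, producing an exactly Gaussian matrix under the null. This requires auxiliary randomization and more of the data than the eigenvalues, and it is exact only when there are no factors.

His construction suggests a question that we have not seen posed. *Is there one deterministic function of the eigenvalues of $R$ that reproduces the Wishart spectrum, up to scale, under the null and under spiked alternatives alike?*

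### 1.3 Main result

The $k$th component of $R$ explains a proportion $\lambda_k/p$ of the variance. Convert these proportions to odds, and normalize:
$$\omega_k=\frac{\lambda_k}{p-\lambda_k}\Big/\sum_j\frac{\lambda_j}{p-\lambda_j}. \tag{1.2}$$
Let $\Pi$ be the orthogonal projection onto the column space of $B$, and set $\epsilon=\max_j\Pi_{jj}$. Thus $\epsilon\ge r/p$, and $\epsilon$ is of this order when the loadings are evenly spread. Write $d_{TV}$ for the total variation distance between laws.

**Theorem 1.1.** *In model (1.1), suppose that $K^{-1}\le n/p\le K$ and that $B$ has operator norm at most $K$. There is a constant $C$, depending only on $K$, such that*
$$d_{TV}\big((\omega_k)_{k\le m},\,(\pi_k)_{k\le m}\big)\le C\Big(\frac1p+r\sqrt p\,\epsilon\Big). \tag{1.3}$$
*The same bound holds between $(\omega_k,\Pi u_ku_k'\Pi)_{k\le m}$ and $(\pi_k,\Pi v_kv_k'\Pi)_{k\le m}$.*

The error is $O(1/p)$ in the null case. When $\epsilon=O(r/p)$ it is $O(r^2/\sqrt p)$ for $r\ge1$, so the number of factors may grow. The spikes need not be separated from one another or from the critical value.

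The factor $\sqrt p$ multiplying $\epsilon$ cannot be replaced by one of smaller order.

**Proposition 1.2.** *Let $n/p\to\gamma\in(0,\infty)$ and fix $\theta>\gamma^{-1/2}$. Let $r=1$, and let $B$ have $k$ entries equal to $\sqrt{\theta/k}$ and the rest zero. The left side of (1.3) tends to $0$ if $k/\sqrt p\to\infty$, and to $1$ if $k/\sqrt p\to0$.*

The failure occurs because standardization lowers the population spike by an amount of order $1/k$, while the sampling error is of order $p^{-1/2}$.

### 1.4 Statistical implications

**Unknown units.** The map (1.2) is invertible and involves no unknown parameter. Take any procedure that uses the Wishart eigenvalues only through their ratios, such as a scale invariant test for the number of factors. Apply it to the odds $\lambda_k/(p-\lambda_k)$. Under the assumptions of Theorem 1.1, its size, power or coverage changes by at most the right side of (1.3).

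In the null case $\operatorname{tr}S\sim\chi^2_{np}$ is independent of $(\pi_k)$. Multiplying the $\omega_k$ by a single independent $\chi^2_{np}$ variable therefore gives the white Wishart spectrum to within $O(1/p)$.

**Non-null cases.** Under the same assumptions, let $r$ be fixed and $\sqrt p\,\epsilon\to0$. The spectra can be coupled so that $\omega=\pi$ with probability tending to one. Since $\lambda_1=O_P(1)$ and $\operatorname{tr}S=np+O_P(p)$, this coupling has
$$\max_{k\le m}|n\lambda_k/l_k-1|=O_P(1/p).$$
The leading $l_k$ fluctuate on scales of at least $p^{1/3}$, so their limit laws also hold for $n\lambda_k$. These include the laws of Bloemendal and Virág (2013) in the critical window of the Baik–Ben Arous–Péché (2005) transition.

**Quality of the Tracy–Widom approximation.** Put $n_-=n-\frac12$ and $p_-=p-\frac12$. Following Ma (2012), set
$$\mu_{np}=(\sqrt{n_-}+\sqrt{p_-})^2,\qquad \sigma_{np}=(\sqrt{n_-}+\sqrt{p_-})\big(n_-^{-1/2}+p_-^{-1/2}\big)^{1/3}.$$
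Let $F_1$ be the Tracy–Widom distribution function of order 1.

**Corollary 1.3.** *Let $r=0$ and $n/p\to\gamma\in(0,\infty)$, with $n\neq p$ and $\min(n,p)$ even. Uniformly for $x$ in bounded intervals,*
$$P\Big\{n\lambda_1\le\mu_{np}\Big(1-\frac2{\sqrt{np}}\Big)+\sigma_{np}x\Big\}=F_1(x)+O(p^{-2/3}).$$

The restrictions on $n$ and $p$ are those of Ma's theorem for $l_1$. It follows that the uncorrected centering $\mu_{np}$ leaves an error of exact order $p^{-1/3}$. For $n$ and $p$ near 100, the correction is about $0.7\,\sigma_{np}$.

### 1.5 Remarks on proof and outline of paper

We compare logarithmic derivatives of densities and then apply the logarithmic Sobolev inequality of Gross (1975). A perturbation of the spectrum of $R$ disturbs its unit diagonal. We restore the diagonal by a rotation that fixes the loadings. The divergence of this compensating motion nearly equals minus the logarithmic derivative of the Jacobian of (1.2).

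Several ingredients are borrowed. Integration by parts with an inverse Gram matrix is familiar from Malliavin calculus. Ball et al. (2003) bound the Fisher information of a marginal by choosing a lifted vector field. Infinitesimal rotations appear in Stein's method (Meckes, 2008). Approximate changes of variable between eigenvalue ensembles were developed by Shcherbina (2014) and Bekerman et al. (2015).

Section 2 treats the odds map. Section 3 constructs the compensating rotations. Section 4 shows that the disturbance of the diagonal is small, and Section 5 proves Theorem 1.1. Auxiliary calculations and the remaining proofs are in the Appendix.

### 1.6 Discussion

For Gaussian data with bounded, well spread factors, the scree plot of a large correlation matrix may be read on the odds scale as if the correct units had been known. We have not evaluated $C$, nor shown that the null rate $1/p$ is optimal. Non-Gaussian data and factors of diverging strength are not covered.

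## 2 Density formulas, heuristics

Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Hilbert–Schmidt norm and inner product, and $\|\cdot\|$ for the operator norm. The entrywise product satisfies $|M_1\circ M_2|\le\|M_1\|\,|M_2|$. The vector of diagonal entries of $M$ is $\operatorname{diag}M$, and $D_y$ is the diagonal matrix with entries $y_j$. Constants depend only on $K$.

In proving Theorem 1.1 we may assume that $\Psi=I$, that $p$ is large, and that $r\sqrt p\,\epsilon\le1$. Then $r\le p\epsilon\le\sqrt p$. Set
$$\eta=p^{-1/2}+rp\epsilon,\qquad Q=I-\Pi,\qquad\Theta=I-\Sigma^{-1}.$$
Note that $0\le\Theta\le\Pi$. The bound to be proved is $C\eta/\sqrt p$.

Let $\mathbb S$ be the sphere of $n\times p$ matrices $U$ with $|U|=1$, and define on it
$$\Xi=U'U,\qquad H=\sqrt{np}\,(\Xi-I/p).$$
Always $\operatorname{tr}H=0$. At the *data point* $U=W/\sqrt p$ we have $H=\sqrt{n/p}\,(R-I)$, so $\operatorname{diag}H=0$.

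Since $\|R\|\le\|X\|^2/\min_j|x_j|^2$, standard Gaussian tail bounds give a constant $K_1$ such that $\|H\|\le K_1$ at the data point with probability $1-O(1/p)$. Put $\mathcal U_0=\{U:\|H\|<K_1+1\}$. On this set $\|\Xi\|\le C/p$.

Let $\nu_0$ be the law of $X/|X|$. Its density $g_0$ with respect to uniform measure is proportional to $(1-\operatorname{tr}\Theta\Xi)^{-np/2}$. For a vector field $V$ on $\mathbb S$, write $Vf$ for the derivative of $f$ along $V$, and put $\operatorname{div}_0V=\operatorname{div}V+V\log g_0$. The following form of Gross's inequality is proved in A1.

**Lemma 2.1.** *Suppose that a probability measure $\nu$ on $\mathbb S$ satisfies*
$$\Big|\int\operatorname{div}_0V\,d\nu\Big|\le b\Big(\int|V|^2d\nu\Big)^{1/2}$$
*for every smooth vector field $V$. Then $d_{TV}(\nu,\nu_0)\le Cb/p$.*

The matrix version of (1.2) is
$$\Phi(U)=s^{-1/2}\,U(I-\Xi)^{-1/2},\qquad s=\operatorname{tr}\Xi(I-\Xi)^{-1}.$$
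Put $\hat\Xi=\Phi(U)'\Phi(U)=s^{-1}\Xi(I-\Xi)^{-1}$. At the data point, $\hat\Xi$ has eigenvalues $\omega_k$ and eigenvectors $u_k$.

**Lemma 2.2.** *The map $\Phi$ is a diffeomorphism of $\mathcal U_0$ onto an open subset of $\mathbb S$. Let $h$ be the density of the pullback of $\nu_0$. For a tangent vector $V$ at a point of $\mathcal U_0$, put $A=VH$. Then $|d\Phi(V)|\ge|V|/2$, $|A|\le C\sqrt p\,|V|$, and*
$$V\log h=-\langle A,H\rangle+\tfrac12\sqrt{np}\,\langle A,\Theta\rangle+O(\eta)|A|. \tag{2.1}$$

*Proof.* We have $\Xi=s\hat\Xi(I+s\hat\Xi)^{-1}$, and the condition $\operatorname{tr}\Xi=1$ determines $s$ from $\hat\Xi$. Hence $\Phi$ is injective.

The matrix $\dot\Xi=V\Xi=A/\sqrt{np}$ has trace zero, and $|\dot\Xi|\le2\|U\||V|\le Cp^{-1/2}|V|$. Also
$$s=1+O(1/p),\qquad Vs=\langle\dot\Xi,(I-\Xi)^{-2}-I\rangle=O(p^{-1/2})|\dot\Xi|.$$
Differentiating the definitions now gives
$$|d\Phi(V)-V|\le C|V|/p,\qquad |V\hat\Xi-\dot\Xi|\le C|\dot\Xi|/p.$$
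This proves every assertion except (2.1).

By the Jacobian computed in A2,
$$h\propto(1-\operatorname{tr}\Xi^2)\det(I-\Xi)^{-(n+p+1)/2}s^{-np/2}\cdot(1-\operatorname{tr}\Theta\hat\Xi)^{-np/2}. \tag{2.2}$$
The logarithmic derivative of the first three factors is the inner product of $\dot\Xi$ with
$$-\frac{2\Xi}{1-\operatorname{tr}\Xi^2}+\frac{n+p+1}2(I-\Xi)^{-1}-\frac{np}{2s}(I-\Xi)^{-2}.$$
Up to a multiple of $I$, this matrix is $-np\,\Xi$ plus a matrix of bounded operator norm. These factors therefore contribute $-\langle A,H\rangle+O(p^{-1/2})|A|$.

Since $|\Theta|\le\sqrt r$ and $\operatorname{tr}\Theta\hat\Xi=O(r/p)$, the last factor contributes $\frac12\sqrt{np}\langle A,\Theta\rangle+O(r^{3/2})|A|$. Finally, $r^{3/2}\le rp\epsilon$. ∎

**Heuristics.** In the null case the data point is a uniform point of $\mathbb S$ conditioned on $\operatorname{diag}H=0$. Conditioning reweights each spectrum by the density at zero of the diagonal of a randomly rotated $H$. That density is homogeneous of degree $-(p-1)$, so one guesses that it is roughly proportional to $|H|^{-(p-1)}$. As $|H|^2\approx p$, its logarithmic derivative should be close to $-\langle A,H\rangle$, the first term of (2.1). The proof does not rely on this guess.

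## 3 Integration by parts

**Rotations.** Let $G$ be the group of orthogonal $p\times p$ matrices $O$ with $O\Pi=\Pi$. It acts by $U\mapsto UO'$, preserves $\nu_0$ and $\mathcal U_0$, and commutes with $\Phi$. An *equivariant matrix* is a smooth function $M$ on $\mathcal U_0$, with values in the symmetric matrices of trace zero, such that $M(UO')=OM(U)O'$. An example is $H$.

The Lie algebra $\mathfrak g$ of $G$ consists of the antisymmetric $N$ with $N=QNQ$. For $N\in\mathfrak g$, possibly depending on $U$, let $\partial_N$ be the vector field $-UN$. Then $\partial_NM=[N,M]$ for equivariant $M$. Since $\Theta N=N\Theta=0$,
$$\langle\Theta,\partial_NH\rangle=0. \tag{3.1}$$

For symmetric matrices $M,M_1,M_2$ and $y\in\mathbb R^p$, define
$$N_M(y)=\tfrac12Q[D_y,M]Q,\qquad L(M_1,M_2)\,y=\operatorname{diag}[N_{M_1}(y),M_2].$$
Taking $y$ to be a coordinate vector $e_k$ gives
$$L(M_1,M_2)=Q\circ(M_2QM_1)-(QM_1)\circ(M_2Q). \tag{3.2}$$
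This matrix has transpose $L(M_2,M_1)$, its rows and columns sum to zero, and
$$|L(M_1,M_2)|=|L(M_2,M_1)|\le2\|M_1\|\,|M_2|. \tag{3.3}$$

Put $L=L(H,H)$, $J=I-\mathbf 1\mathbf 1'/p$ and $\mathcal E=L-J$. When $r=0$, $L$ is the Laplacian of the complete graph with edge weights $H_{ij}^2$.

**Estimates at the data point.** Write $Y=O_L(a)$ if $(E|Y|^q)^{1/q}\le C_qa$ for each fixed $q$ and all large $p$. Let $\rho_j=|x_j|$, and set
$$\Delta=E[D_\rho\Theta D_\rho\mid W]-n\Theta.$$
The next lemma is proved in A3–A5.

**Lemma 3.1.** *At the data point:*

*(a) $\|H\|\le K_1$ and $\|\mathcal E\|\le1/4$ with probability $1-O(1/p)$.*

*(b) $|\mathcal E|\,1_{\mathcal U_0}=O_L(1+\sqrt{p\epsilon})$ and $|\Delta|=O_L(\sqrt r\,p\epsilon)$.*

*(c) If $r=0$, then $E\{|\mathcal E^2|^2+|\mathcal E\circ H|^2+p^{-1}(\operatorname{tr}\mathcal E)^2\}\le C/p$.*

Let $\mathcal U=\{U\in\mathcal U_0:\|\mathcal E\|<1/2\}$. On this set $L$ is invertible on $\mathbf 1^\perp$. Its pseudoinverse $L^+$ is smooth, with $\|L^+\|\le2$ and
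$$L^+-J=-L^+\mathcal E=-\mathcal E+\mathcal EL^+\mathcal E. \tag{3.4}$$

By (3.3), the set of matrices $H$ described in (a) lies at Hilbert–Schmidt distance at least $c>0$ from those violating the conditions defining $\mathcal U$. We can therefore choose a smooth function $\chi(H)\in[0,1]$, equal to 1 on the first set and with $|\nabla\chi|\le C$, whose support in $\mathbb S$ is a compact subset of $\mathcal U$.

Let $P_*$ be the law of the data point reweighted by $\chi^4/E\chi^4$, and let $E_*$ be its expectation. By (a), the reweighting changes the law by $O(1/p)$ in total variation. Define
$$\Lambda=\tfrac12\sqrt{p/n}\,\Delta+4\nabla\log\chi,\qquad \xi=1+p\sqrt{r\epsilon}+|\mathcal E|+|\Lambda|.$$
Since $\nabla\chi$ vanishes on the event in (a), $E_*|\nabla\log\chi|^q\le C/p$ for $q=2,4$. Together with (b), this gives
$$(E_*|\Lambda|^2)^{1/2}\le C\eta,\qquad(E_*\xi^4)^{1/4}\le C(1+p\sqrt{r\epsilon}). \tag{3.5}$$

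**Lemma 3.2.** *If $Z$ is a smooth vector field on $\mathcal U$ with $Z\operatorname{diag}H\equiv0$, then*
$$E_*\big[\operatorname{div}Z+\tfrac12\sqrt{np}\,\langle\Theta,ZH\rangle+\langle\Lambda,ZH\rangle\big]=0. \tag{3.6}$$

*Proof.* A uniform point of $\mathbb S$ has the form $W^0D_d^{1/2}$, where $W^0$ has independent uniform unit columns and $d=\operatorname{diag}\Xi$ is an independent Dirichlet vector. Let $Z_1$ be a smooth field on $\mathbb S$ with $Z_1d\equiv0$. For smooth $\psi$, the function $\psi(d)\operatorname{div}Z_1=\operatorname{div}(\psi(d)Z_1)$ integrates to zero. Thus $E\operatorname{div}Z_1(W^0D_d^{1/2})=0$ for almost every fixed $d$, and by continuity for $d=\mathbf 1/p$.

In model (1.1), the pair $(W,\rho)$ has density proportional to
$$\prod_j\rho_j^{n-1}e^{-\rho_j^2/2}\cdot\exp\{\tfrac12\operatorname{tr}\Theta D_\rho RD_\rho\}. \tag{3.7}$$
Let $\varphi$ be the marginal density of $W$ relative to the law of $W^0$, extended smoothly to $\mathbb S$. Differentiation under the integral gives
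$$Z\log\varphi=\tfrac12\langle n\Theta+\Delta,ZR\rangle,\qquad ZR=\sqrt{p/n}\,ZH.$$
Now take $Z_1=\varphi\chi^4Z$. ∎

**Divergences.** We next compute the divergences of the rotation fields.

**Lemma 3.3.** *For an equivariant matrix $M$ and a smooth function $y$ with values in $\mathbf 1^\perp$,*
$$\operatorname{div}\partial_{N_M(y)}=-\frac{p-r}2\,y'\operatorname{diag}M+\sum_k\partial_{N_M(e_k)}y_k+O\big(p\sqrt\epsilon\,|\Pi M|\,|y|\big). \tag{3.8}$$

*Proof.* The sum over $k$ comes from the product rule, so it suffices to treat constant $y$. Fields $\partial_N$ with constant $N$ have divergence zero. Hence the required divergence is the trace on $\mathfrak g$ of
$$N\mapsto\tfrac12Q[D_y,[N,M]]Q.$$
If $M_i=QM_iQ$, the sum of $\langle N,M_1NM_2\rangle$ over an orthonormal basis of $\mathfrak g$ is $\frac12(\operatorname{tr}M_1\operatorname{tr}M_2-\langle M_1,M_2\rangle)$. Expanding the commutators, the trace is therefore
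$$\tfrac12\{\operatorname{tr}(QD_y)\operatorname{tr}(QM)-\operatorname{tr}(QD_yQM)-(p-r-1)\operatorname{tr}(QD_yM)\}.$$
Substitute $Q=I-\Pi$ and use $\operatorname{tr}D_y=\operatorname{tr}M=0$. The result is the first term of (3.8), plus
$$\tfrac12\{(p-r+1)\operatorname{tr}(D_y\Pi M)-\operatorname{tr}(D_y\Pi M\Pi)+\operatorname{tr}(D_y\Pi)\operatorname{tr}(\Pi M)\}.$$
This is bounded as claimed, by Cauchy–Schwarz and $|D_y\Pi|\le\sqrt\epsilon\,|y|$. ∎

Abbreviate $\partial_k=\partial_{N_H(e_k)}$. For equivariant $M$, let $T(M,y)$ be the matrix whose $k$th column is $(\partial_kL(M,H))\,y$. With $N_k=N_H(e_k)$, this column is
$$\operatorname{diag}\big([N_{[N_k,M]}(y),H]+[N_M(y),[N_k,H]]\big).$$
Insert $N_k=\frac12Q(e_ke_k'H-He_ke_k')Q$ and expand. The $(j,k)$ entry becomes a fixed linear combination of terms $(M_1)_{jk}(M_2)_{kj}$. Here $M_1$ and $M_2$ are products that together contain one $D_y$, one $M$, two copies of $H$, and some copies of $Q$. Take the Hilbert–Schmidt norm of the product containing $D_y$ and the operator norm of the other. This gives
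$$|T(M,y)|\le C\|M\|\,|y|\quad\text{on }\mathcal U_0. \tag{3.9}$$

For smooth $f:\mathcal U\to\mathbf 1^\perp$, define the *compensating field*
$$Y_f=\partial_{N_H(L^+f)}.$$
By construction $Y_f\operatorname{diag}H=f$, and $|Y_fH|\le C|f|$. Let $\partial f$ be the matrix with columns $\partial_kf$.

**Lemma 3.4.** *$P_*$-almost surely,*
$$\operatorname{div}Y_f=\operatorname{tr}(L^+\partial f)+O(\xi|f|).$$

*Proof.* Put $y=L^+f$, so that $|y|\le2|f|$. Differentiating $Ly=f$ gives $\partial_ky=L^+(\partial_kf-(\partial_kL)y)$. Since $\operatorname{diag}H=0$ and $|\Pi H|\le C\sqrt r$, Lemma 3.3 yields
$$\operatorname{div}Y_f=\operatorname{tr}(L^+\partial f)-\operatorname{tr}(L^+T(H,y))+O(p\sqrt{r\epsilon}\,|f|).$$
If $r\ge1$, the middle term is $O(\sqrt p\,|f|)$ by (3.9), and $\sqrt p\le\xi$.

If $r=0$, then $\partial_kH_{kj}=\frac12(H^2)_{kj}$ for $j\ne k$, because $H_{kk}=0$. As $(Ly)_k=\sum_jH_{kj}^2(y_k-y_j)$,
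$$\operatorname{tr}T(H,y)=\sum_{j,k}H_{kj}(H^2)_{kj}(y_k-y_j)=0.$$
Also $JT(H,y)=T(H,y)$. We may therefore replace $L^+$ by $L^+-J$ in the middle term, which is then $O(|\mathcal E||f|)$ by (3.4) and (3.9). ∎

## 4 The diagonal of an equivariant matrix

A randomly rotated matrix of trace zero has only about a fraction $1/p$ of its squared norm on the diagonal. We need a similar statement under $P_*$, which is not rotation invariant.

**Lemma 4.1.** *For every equivariant matrix $A$,*
$$E_*\big[\xi\,|\operatorname{diag}A|\big]\le C\eta\,(E_*|A|^2)^{1/2}.$$

*Proof.* Put $\alpha=\operatorname{diag}A$ and $f=L(A,H)\alpha$, and consider
$$Z=\partial_{N_A(\alpha)}-Y_f.$$
This field preserves $\operatorname{diag}H$ and is tangent to the orbits of $G$. Both $|f|$ and $|ZH|$ are at most $C|A||\alpha|$. Since $\partial\alpha=L(H,A)$,
$$\partial f=L(A,H)L(H,A)+T(A,\alpha).$$
Lemmas 3.3 and 3.4 give
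$$\operatorname{div}Z=-\frac{p-r}2|\alpha|^2+\operatorname{tr}L(A,A)-\operatorname{tr}(L^+\partial f)+O(\xi|A||\alpha|).$$
From (3.2), $|\operatorname{tr}L(A,A)|\le2|A|^2$. From (3.3) and (3.9),
$$|\operatorname{tr}(L^+\partial f)|\le C|A|^2+C\sqrt p\,|A||\alpha|.$$

Let $\mathcal G$ be the $\sigma$-field generated by the smooth $G$-invariant functions $\phi$. For such functions $Z\phi=0$. Applying (3.6) to $\phi Z$ and using (3.1), we obtain
$$E_*[\operatorname{div}Z+\langle\Lambda,ZH\rangle\mid\mathcal G]=0.$$
Write $\bar\alpha^2=E_*[|\alpha|^2\mid\mathcal G]$ and $\bar\xi^2=E_*[\xi^2\mid\mathcal G]$. The norm $|A|$ is $\mathcal G$-measurable, and $r\le p/2$. Conditional Cauchy–Schwarz therefore gives
$$p\,\bar\alpha^2\le C|A|^2+C(\sqrt p+\bar\xi)|A|\,\bar\alpha,$$
so that $\bar\alpha\le C|A|(p^{-1/2}+\bar\xi/p)$. Consequently, by (3.5),
$$E_*[\xi|\alpha|]\le CE_*\big[|A|(p^{-1/2}\bar\xi+p^{-1}\bar\xi^2)\big]\le C\big(p^{-1/2}+\sqrt{rp\epsilon}+rp\epsilon\big)(E_*|A|^2)^{1/2}.$$
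The number $rp\epsilon$ is either zero or at least one, and the result follows. ∎

## 5 Proof of the main result

Let $V$ be a smooth vector field on $\mathcal U_0$ that commutes with the action of $G$. Then $A=VH$ is an equivariant matrix. Put $\alpha=\operatorname{diag}A$. We claim that
$$E_*\big|\operatorname{div}Y_\alpha-\langle A,H\rangle\big|\le C\eta\,(E_*|A|^2)^{1/2}. \tag{5.1}$$
By Lemmas 3.4 and 4.1, it suffices to prove this with $\operatorname{div}Y_\alpha$ replaced by
$$\operatorname{tr}(L^+L(H,A))=\operatorname{tr}L(H,A)+\operatorname{tr}\big((L^+-J)L(H,A)\big). \tag{5.2}$$

**Non-null case.** Let $r\ge1$. By (3.2) and $\operatorname{diag}H=0$,
$$\operatorname{tr}L(H,A)=\sum_j\big\{(1-\Pi_{jj})(AQH)_{jj}+(\Pi H)_{jj}(AQ)_{jj}\big\}=\langle A,H\rangle+O(\sqrt r)|A|.$$
The last term of (5.2) is $O(|\mathcal E||A|)$. Both $\sqrt r$ and $(E_*|\mathcal E|^2)^{1/2}$ are $O(\eta)$, the latter by Lemma 3.1(b). This proves (5.1).

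**Null case.** Now $L(H,A)=I\circ(AH)-H\circ A$, whose trace is $\langle A,H\rangle$. Let $\tilde A$ be the trace-free part of $(AH+HA)/2$. It is equivariant, and $|\tilde A|\le C|A|$. Using (3.4) and $0\le\mathcal EL^+\mathcal E\le2\mathcal E^2$, the last term of (5.2) equals
$$-(\operatorname{diag}\mathcal E)'\operatorname{diag}\tilde A-\frac{\operatorname{tr}\mathcal E}p\langle A,H\rangle+\langle\mathcal E\circ H,A\rangle+O(|\mathcal E^2||A|).$$
The first term is bounded by $\xi|\operatorname{diag}\tilde A|$, to which Lemma 4.1 applies. Since $|\langle A,H\rangle|\le C\sqrt p\,|A|$, the other three are covered by Lemma 3.1(c). Thus (5.1) holds again.

**Conclusion.** The field $Z=V-Y_\alpha$ preserves $\operatorname{diag}H$. It satisfies $|ZH|\le C|A|$ and, by (3.1), $\langle\Theta,ZH\rangle=\langle\Theta,A\rangle$. From (3.6), (3.5) and (5.1),
$$\Big|E_*\big[\operatorname{div}V-\langle A,H\rangle+\tfrac12\sqrt{np}\,\langle A,\Theta\rangle\big]\Big|\le C\eta\,(E_*|A|^2)^{1/2}.$$
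By Lemma 2.2, therefore,
$$\big|E_*[\operatorname{div}V+V\log h]\big|\le C\eta\sqrt p\,(E_*|V|^2)^{1/2}. \tag{5.3}$$

Let $\nu$ be the law of $\Phi(U)O'$, where $U\sim P_*$ and $O$ is independent and Haar distributed on $G$. We verify the hypothesis of Lemma 2.1 for a smooth field $\hat V$ on $\mathbb S$.

Both $\nu$ and $\nu_0$ are $G$-invariant. Averaging $\hat V$ over $G$ therefore leaves $\int\operatorname{div}_0\hat V\,d\nu$ unchanged and does not increase $\int|\hat V|^2d\nu$. So assume that $\hat V$ commutes with $G$, and let $V$ be its pullback by $\Phi$. Then
$$(\operatorname{div}_0\hat V)(\Phi(U))=(\operatorname{div}V+V\log h)(U),\qquad|V(U)|\le2|\hat V(\Phi(U))|,$$
and all these functions are $G$-invariant. Hence (5.3) gives the hypothesis with $b=C\eta\sqrt p$, and
$$d_{TV}(\nu,\nu_0)\le C\eta/\sqrt p.$$

The eigenvalues of $U'U$, together with its eigenprojections compressed by $\Pi$, are $G$-invariant functions of $U$. Under $\nu_0$ they have the law of $(\pi_k,\Pi v_kv_k'\Pi)_k$. Under $\nu$ they have the $P_*$-law of $(\omega_k,\Pi u_ku_k'\Pi)_k$. Removing the reweighting costs $O(1/p)$, and Theorem 1.1 follows. ∎

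## 6 Appendix

**A1. Proof of Lemma 2.1.** Given $U=X/|X|$, the variable $|X|^2\operatorname{tr}(\Sigma^{-1}\Xi)$ is $\chi^2_{np}$. Since $\Sigma\ge I$, it follows that $E[|X|^{-2}\mid U]\le1/(np-2)$. Let $g$ be a smooth positive probability density relative to $\nu_0$. Gross's inequality, applied to $g(X/|X|)$, gives
$$\int g\log g\,d\nu_0\le\frac{\|\Sigma\|}{2(np-2)}\,\mathcal I(g),\qquad\mathcal I(g)=\int|\nabla\log g|^2g\,d\nu_0.$$

Let $P_t$ be the diffusion semigroup generated by $\operatorname{div}_0\nabla$. As $\mathbb S$ is compact, $|\nabla P_tf|^2\le e^{2\kappa t}P_t|\nabla f|^2$ for some finite $\kappa$ (Bakry et al., 2014, Chapter 3). The density $g_t$ of $\nu P_t$ is smooth and positive, and the hypothesis gives
$$\mathcal I(g_t)=-\int\operatorname{div}_0(\nabla P_t\log g_t)\,d\nu\le b\,e^{\kappa t}\,\mathcal I(g_t)^{1/2}.$$
By Pinsker's inequality, $d_{TV}(\nu P_t,\nu_0)\le Cbe^{\kappa t}/p$. Let $t\downarrow0$ and use lower semicontinuity under weak convergence.

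**A2. The Jacobian in (2.2).** Under uniform measure on $\mathbb S$, the singular vectors are independent of the nonzero eigenvalues $t_1>\dots>t_m$ of $\Xi$. These eigenvalues have density on the simplex proportional to
$$\prod_{j<k}(t_j-t_k)\prod_kt_k^a,\qquad a=(|n-p|-1)/2. \tag{6.1}$$
The map $\Phi$ keeps the singular vectors and sends $t$ to $\hat t=o/s$, where $o_k=t_k/(1-t_k)$.

With $\dot o_k=(1-t_k)^{-2}$, the map $(c,t)\mapsto c\,o\in\mathbb R^m$ has Jacobian $c^{m-1}\prod\dot o_k\sum o_k/\dot o_k$. The same point is $\tau\hat t$ with $\tau=cs$, and in these coordinates the volume element is $\tau^{m-1}d\tau\,d\hat t$. Hence
$$d\hat t=s^{-m}\Big(1-\sum t_k^2\Big)\prod(1-t_k)^{-2}\,dt.$$
Now substitute $\hat t$ in (6.1), using $o_j-o_k=(t_j-t_k)/\{(1-t_j)(1-t_k)\}$. The total power of each $(1-t_k)^{-1}$ is $m+1+a=(n+p+1)/2$. That of $s^{-1}$ is $m+\binom m2+ma=np/2$.

**A3. Lemma 3.1 in the null case.** We repeatedly use the Marcinkiewicz–Zygmund inequality: a sum of independent centered terms of sizes $O_L(a_i)$ is $O_L((\sum a_i^2)^{1/2})$.

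Let $r=0$, so that $\Delta=0$. Put $\Gamma_{ij}=H_{ij}^2-1/p$ for $i\ne j$, $\Gamma_{ii}=0$, and $g=\Gamma\mathbf 1$. Then $\mathcal E=D_g-\Gamma$. We have $H_{ij}=O_L(p^{-1/2})$ and $\Gamma_{ij}=O_L(1/p)$. Given $w_i$, the $\Gamma_{ij}$ are independent and centered, so $g_i=O_L(p^{-1/2})$. It follows that $|\mathcal E|=O_L(1)$ and $|\mathcal E\circ H|=O_L(p^{-1/2})$. The $\Gamma_{ij}$ with $i<j$ are uncorrelated, so $E(\operatorname{tr}\mathcal E)^2\le C$.

Next, for $i\ne j$ we have $\Gamma_{ij}=(n/p)\langle\psi_i,\psi_j\rangle$, where $\psi_i=w_iw_i'-I/n$. The covariance operator of $\psi_i$ is $2/\{n(n+2)\}$ times the identity on trace-free symmetric matrices. Thus, for four distinct indices,
$$E\,\Gamma_{ij}\Gamma_{jk}\Gamma_{kl}\Gamma_{li}=O(n^2\cdot n^{-8}).$$
The other $O(p^3)$ terms in $E\operatorname{tr}\Gamma^4$ are each $O(p^{-4})$. Therefore
$$E|\mathcal E^2|^2=E\operatorname{tr}\mathcal E^4\le8E\Big(\sum g_i^4+\operatorname{tr}\Gamma^4\Big)\le C/p.$$
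This proves (c), and shows that $P(\|\mathcal E\|>1/8)\le C/p$.

**A4. Bounds on $\mathcal E$ when $r\ge1$.** Write $X=X^0+FB'$, with $X^0$ and $F$ independent standard Gaussian matrices. Let $H^0$ be the matrix $H$ computed from $X^0$. The rows $b_j$ of $B$ satisfy $|b_j|^2\le C\epsilon$ and $\sum_i(b_i'b_j)^2\le C\epsilon$.

The difference $\langle x_i,x_j\rangle-\langle x_i^0,x_j^0\rangle$ is a sum of $n$ independent terms, each of mean $b_i'b_j$ and size $O_L(\sqrt\epsilon)$. Also $|x_j^0|/|x_j|=1+O_L(\sqrt\epsilon)$. Hence
$$H_{ij}-H^0_{ij}=O_L\big(\sqrt{\epsilon/p}+|b_i'b_j|\big),\qquad|(H-H^0)e_j|=O_L(\sqrt\epsilon).$$
Given $x_j^0$, the entries of $H^0e_j$ are independent and centered, so $|\Pi H^0e_j|=O_L(\sqrt{r/p})$. Consequently both
$$\beta_j=\sum_i\big|H_{ij}^2-(H^0_{ij})^2\big|\qquad\text{and}\qquad|\Pi He_j|$$
are $O_L(\sqrt\epsilon)$. Since $\epsilon\le p^{-1/2}$, eighth moments show that their maxima over $j$ are below any fixed positive constant with probability $1-O(1/p)$.

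Let $L_1$ and $L_0$ be the graph Laplacians with weights $H_{ij}^2$ and $(H_{ij}^0)^2$. Then
$$\|L_1-L_0\|\le2\max_j\beta_j,\qquad|L_1-L_0|^2\le2\sum_j\beta_j^2=O_L(p\epsilon).$$
The matrix $L_1$ is obtained from $L$ by replacing $Q$ by $I$ in (3.2), so $|L-L_1|\le C\sqrt r$ on $\mathcal U_0$. For a unit vector $y$,
$$0\le y'(L_1-L)y=\tfrac12|[D_y,H]|^2-\tfrac12|Q[D_y,H]Q|^2\le|\Pi[D_y,H]|^2,$$
and the right side is at most $2\epsilon\|H\|^2+2\max_j|\Pi He_j|^2$. Combining these bounds with A3, applied to $L_0-J$, proves (a) and the first part of (b).

**A5. The bound on $\Delta$.** Let $r\ge1$, and put $\delta_j=\rho_j-\sqrt n$ and $\bar\delta=E[\delta\mid W]$. Then
$$\Delta=\sqrt n\,(D_{\bar\delta}\Theta+\Theta D_{\bar\delta})+E[D_\delta\Theta D_\delta\mid W].$$
Since $\delta_j=O_L(1+\sqrt n\,\epsilon)=O_L(1)$, the last term has norm $O_L(\sqrt r)$.

Integrating the $\rho_j$-derivative of (3.7) gives
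$$E\Big[\frac{n-1+(\Theta S)_{jj}}{\rho_j}-\rho_j\,\Big|\,W\Big]=0.$$
Because $\rho_j-n/\rho_j=2\delta_j-\delta_j^2/\rho_j$, this says that
$$2\bar\delta_j=E\Big[\frac{\delta_j^2-1+(\Theta S)_{jj}}{\rho_j}\,\Big|\,W\Big].$$
Now $(\Theta S)_{jj}$ is a sum of $n$ independent terms of mean $|b_j|^2$ and size $O_L(\sqrt\epsilon)$. As $p\epsilon\ge1$, it is $O_L(p\epsilon)$. Thus $\sqrt n\,\bar\delta_j=O_L(p\epsilon)$, and $|\Theta|\le\sqrt r$ gives $|\Delta|=O_L(\sqrt r\,p\epsilon)$.

**A6. Proof of Proposition 1.2.** Here $\epsilon=1/k$, so the first assertion follows from Theorem 1.1.

For the second, let $a_p(\ell)$ be the mean of $l_1/n$ for a Wishart matrix with population eigenvalues $\ell,1,\dots,1$. It is the mean of $\|\ell z_1z_1'+\sum_{j\ge2}z_jz_j'\|/n$ for standard Gaussian $z_j\in\mathbb R^n$, and so is convex and nondecreasing in $\ell$. For any bounded population covariance, $l_1/n$ has variance $O(1/p)$, by the Gaussian Poincaré inequality.

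For $\ell>1+\gamma^{-1/2}$, Baik and Silverstein (2006) show that $l_1/n\to\ell+\ell/\{\gamma(\ell-1)\}$, a strictly increasing function of $\ell$. The means have the same limit. By convexity, $a_p$ has slope at least $c>0$ in a fixed neighborhood of $1+\theta$ for large $p$.

The population correlation matrix $\Sigma_c$ has largest eigenvalue
$$\ell_c=\frac{1+\theta}{1+\theta/k}\le1+\theta-\frac\theta k,$$
and its other eigenvalues are at most 1. Rescale the columns of $X$ to obtain $X_c$ with row covariance $\Sigma_c$; this leaves $W$ unchanged. Then
$$E\|X_c\|^2/n\le a_p(\ell_c)\le a_p(1+\theta)-c/k.$$

Put $\zeta_j=((I-\Sigma_c^{-1})X_c'X_c)_{jj}$. Integration by parts in the analogue of (3.7) shows that the $j$th squared column length of $X_c$ has conditional mean $n+E[\zeta_j\mid W]$. Since $\Sigma_c$ has unit diagonal, $E\zeta_j=0$ and
$$\sum_jE\zeta_j^2=n\operatorname{tr}\{(\Sigma_c-I)^2\Sigma_c^{-1}\}\le Cn.$$
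Hence $E[X_cX_c'\mid W]\ge n(1-O_P(p^{-1/2}))WW'$. Jensen's inequality and the variance bound now give
$$p\,\omega_1=\lambda_1+O_P(1/p)\le a_p(1+\theta)-c/k+O_P(p^{-1/2}).$$
On the other hand, $p\,\pi_1=a_p(1+\theta)+O_P(p^{-1/2})$. These two laws separate when $k=o(\sqrt p)$.

**A7. Proof of Corollary 1.3.** Under the stated conditions, Ma (2012, Theorem 1) gives
$$P\{l_1\le\mu_{np}+\sigma_{np}x\}=F_1(x)+O(p^{-2/3}), \tag{6.2}$$
uniformly for $x$ bounded below.

We first remove the trace. Let $G_p$ be the distribution function of $(np\,\pi_1-\mu_{np})/\sigma_{np}$. Since $\operatorname{tr}S\sim\chi^2_{np}$ is independent of $\pi_1$, the left side of (6.2) equals $EG_p(x+\zeta)$, where
$$\zeta=\Big(x+\frac{\mu_{np}}{\sigma_{np}}\Big)\Big(\frac{np}{\operatorname{tr}S}-1\Big),\qquad E\zeta=O(p^{-4/3}),\qquad E\zeta^2=O(p^{-2/3}).$$
In particular $G_p\to F_1$.

For $n\ne p$ the density (6.1) is log-concave on the ordered simplex. Marginals of log-concave densities are log-concave (Prékopa, 1973), so $G_p'$ is log-concave. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). As $F_1'>0$, the concave functions $\log G_p'$ are, for large $p$, uniformly bounded and hence uniformly Lipschitz on each bounded interval. Thus, for bounded $x$ and all real $z$,
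$$|G_p(x+z)-G_p(x)-zG_p'(x)|\le Cz^2.$$
With (6.2), this gives $G_p(x)=F_1(x)+O(p^{-2/3})$.

Now put $t=\mu_{np}(1-2/\sqrt{np})+\sigma_{np}x$. By (1.2),
$$n\lambda_1\le t\iff np\,\omega_1\le\frac t{s\,\{1-t/(np)\}}.$$
Outside an event of probability $O(1/p)$, Lemma 3.1 gives $\|H\|\le K_1$ and $|\operatorname{tr}\mathcal E|\le\sqrt p$. Since $|H|^2=p-1+\operatorname{tr}\mathcal E$, we then have
$$s=1+\operatorname{tr}\Xi^2+O(p^{-2})=1+\frac1n+\frac1p+O(p^{-3/2}).$$
Also $t/(np)=(n^{-1/2}+p^{-1/2})^2+O(p^{-5/3})$. Therefore
$$s\,\{1-t/(np)\}=1-2/\sqrt{np}+O(p^{-3/2}),$$
and the threshold for $np\,\omega_1$ is $\mu_{np}+\sigma_{np}\{x+O(p^{-5/6})\}$. Theorem 1.1 replaces $\omega_1$ by $\pi_1$ at a cost of $O(1/p)$, which completes the proof.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005), 'Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices', *Annals of Probability* **33**, 1643–1697.

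Baik, J. and Silverstein, J. W. (2006), 'Eigenvalues of large sample covariance matrices of spiked population models', *Journal of Multivariate Analysis* **97**, 1382–1408.

Bakry, D., Gentil, I. and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Springer.

Ball, K., Barthe, F. and Naor, A. (2003), 'Entropy jumps in the presence of a spectral gap', *Duke Mathematical Journal* **119**, 41–63.

Bao, Z., Pan, G. and Zhou, W. (2012), 'Tracy–Widom law for the extreme eigenvalues of sample correlation matrices', *Electronic Journal of Probability* **17**, no. 88.

Bekerman, F., Figalli, A. and Guionnet, A. (2015), 'Transport maps for β-matrix models and universality', *Communications in Mathematical Physics* **338**, 589–619.

Bloemendal, A. and Virág, B. (2013), 'Limits of spiked random matrices I', *Probability Theory and Related Fields* **156**, 795–825.

Cule, M. and Samworth, R. (2010), 'Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density', *Electronic Journal of Statistics* **4**, 254–270.

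El Karoui, N. (2009), 'Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond', *Annals of Applied Probability* **19**, 2362–2405.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017), 'High dimensional correlation matrices: the central limit theorem and its applications', *Journal of the Royal Statistical Society B* **79**, 677–693.

Gross, L. (1975), 'Logarithmic Sobolev inequalities', *American Journal of Mathematics* **97**, 1061–1083.

Hansen, P. R. (2026), 'Correlation matrices in high dimensions: volume, spectrum, and extremes', arXiv:2608.04162.

Heiny, J. (2022), 'Large sample correlation matrices: a comparison theorem and its applications', arXiv:2201.00916.

Jiang, T. (2004), 'The limiting distributions of eigenvalues of sample correlation matrices', *Sankhyā* **66**, 35–48.

Johnstone, I. M. (2000), 'On the distribution of the largest principal component', Technical report, Stanford University. Revised version in *Annals of Statistics* **29** (2001), 295–327.

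Ma, Z. (2012), 'Accuracy of the Tracy–Widom limits for the extreme eigenvalues in white Wishart matrices', *Bernoulli* **18**, 322–359.

Meckes, E. (2008), 'Linear functions on the classical matrix groups', *Transactions of the American Mathematical Society* **360**, 5355–5366.

Morales-Jimenez, D., Johnstone, I. M., McKay, M. R. and Yang, J. (2021), 'Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models', *Statistica Sinica* **31**, 571–601.

Pillai, N. S. and Yin, J. (2012), 'Edge universality of correlation matrices', *Annals of Statistics* **40**, 1737–1763.

Prékopa, A. (1973), 'On logarithmic concave measures and functions', *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

Shcherbina, M. (2014), 'Change of variables as a method to study general β-models: bulk universality', *Journal of Mathematical Physics* **55**, 043504.

Zhou, T. and Yin, Y. (2026), 'When standardization spreads factor variation across the spectrum', arXiv:2610.30082.
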